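\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Tight bounds for multiplying clustered 0-1 matrices by inner-product updates along linear circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Jansson, Kowaluk, Lingas, and Persson multiply two $n\times n$ 0-1 matrices in $O(n^2(\ell+\lambda))$ time if the rows of the first one form $\ell$ clusters of Hamming radius $\lambda$. We determine how far their approach can be taken. We consider \emph{schemes} in which each factor is represented by one linear circuit, of any size and with any real coefficients, and inner products are evaluated directly or obtained from one another along the gates. Schemes may subtract. They cover the clustering, spanning-tree, and Four Russians methods, but not fast matrix multiplication.

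We prove a product theorem that bounds the cost of a scheme from below in terms of the circuit complexities of both factors. With its help we find, unconditionally and up to a constant factor, the worst-case cost of schemes for clustered rectangular 0-1 matrices, provided that the dimensions, numbers of clusters, and radii are polynomially related. In this range, schemes cannot improve the above bound by more than an $O(\log^2 n)$ factor, even if every row may first be moved by $(1-\epsilon)\lambda$ in the $L_1$ metric. We also obtain lower bounds for single-entry queries in the same model. For real matrices, we prove a tight bound that allows all bilinear updates, if a direct evaluation is charged the number of nonzeros of the sparser vector.
\end{abstract}

\section{Introduction}

Two $n\times n$ 0-1 matrices can be multiplied in substantially subcubic time by algebraic methods; a recent preprint bounds the exponent $\omega$ by $9/4$ \cite{OAI}. A separate line of research seeks simple algorithms that are fast when the rows of the first matrix or the columns of the second resemble one another. Their common device is an \emph{update}: once the inner product of $a$ and $b$ is known, that of $a'$ and $b$ follows from the coordinates on which $a$ and $a'$ differ.

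Bj\"orklund and Lingas \cite{BL} perform such updates along a spanning tree of the rows; see \cite{ABM,FJLL,GL,KLO} for later developments. Arslan and Chidri \cite{AC} perform them from cluster centers, in the Boolean case. Jansson, Kowaluk, Lingas, and Persson \cite{JKLP} extended the latter method to the arithmetic product of rectangular 0-1 matrices $A$ and $B$. Suppose that the rows of $A$ form $\ell$ clusters of radius $\lambda$ and the columns of $B$ form $k$ clusters of radius $\mu$. In the square case, they compute $AB$ in $O(n^2\min\{\ell+\lambda,k+\mu\})$ deterministic time or in $O(n^2\log n+\ell nk+n^2(\lambda+\mu))$ randomized time. By replacing the rows with centers, they also approximate all entries within $2\lambda$ in $O(n^2\ell)$ time, after which any entry can be recovered in $O(\lambda+1)$ time.

Could a better way of compressing the two matrices do much better? An unconditional answer requires a restricted model, since a bound $n^{2+\Omega(1)}$ for all algorithms would imply $\omega>2$. Conditional evidence comes from padding dense instances and invoking the conjecture on ``combinatorial'' Boolean matrix multiplication. Abboud \emph{et al.} \cite{AASW} give conditional bounds for other structured matrices.

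The closest unconditional results concern models without subtraction. Angluin \cite{Ang} showed by counting that $\Omega(n^2/\log n)$ unions of rows may be needed for a Boolean product. Das, Kouck\'y, and Saks \cite{DKS} allowed repeated unions to be reused and proved a bound of $n^3/2^{O(\sqrt{\log n})}$. They obtained $n^{7/3}/2^{O(\sqrt{\log n})}$ when the rows may first be cut into pieces. Find \emph{et al.} \cite{FGJ} proved direct-sum bounds for Kronecker products in monotone circuits. These results do not apply to updates, which rely on subtraction.

Counting does extend to circuits with subtraction. It handles algorithms that compress $A$ and then treat each column of $B$ separately. However, the randomized algorithm of \cite{JKLP} already shares work between rows and between columns at the same time. For such computations, counting alone gives no superquadratic bound, as the input has only $2n^2$ bits.

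\subsection{Our contributions}

A \emph{scheme} for $AB$ builds the rows of $A$ from unit vectors by one linear circuit, and the columns of $B$ by another. The circuits may depend on both matrices and are free of charge. The scheme pays $1$ for each update, i.e., for expanding an inner product of two nodes along a gate. It may also evaluate such an inner product directly. In the \emph{cost} of the scheme, this is charged only for the coordinates on which both nodes depend. In its \emph{plain cost}, it is charged for all coordinates of the sparser node, as in \cite{JKLP}. Solving the resulting linear equations is free. The main restriction is that each node has one definition: nodes that happen to have equal values are not identified. Section~2 gives the details.

Let $L(A)$ be the least number of gates in a linear circuit for $A$, and put
\[
\phi(x,y)=\min\{x,y\}\,(1+|\ln (x/y)|).
\]
For $n\times n$ matrices, our results are as follows. In items 2--4, we assume that $n^\delta\le \ell,k\le n$ and $n^\delta\le\lambda,\mu\le n/2$ for a fixed $\delta>0$.
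\begin{enumerate}
\item For \emph{every} pair of real matrices, every scheme has plain cost at least $L(A)L(B^\top)/n$. A variant of this product theorem bounds the cost.
\item The worst-case cost of an optimal scheme for clustered 0-1 matrices is
\[
\Theta\!\left(\frac{\ell nk+nk\,\phi(\lambda,n)+n\ell\,\phi(\mu,n)+n^2\phi(\lambda,\mu)}{\log^2 n}\right).
\]
For arbitrary 0-1 matrices, it is $\Theta(n^3/\log^2n)$.
\item The lower bound in item 2 persists if the rows of $A$ and the columns of $B$ may first be moved by $L_1$ distances $\Delta_A$ and $\Delta_B$, where $\Delta_A/\lambda+\Delta_B/\mu\le 1-\epsilon$ for a fixed $\epsilon>0$. It can fail for $\epsilon=0$.
\item In the same model, single-entry queries cost $\Omega(\phi(\lambda,\mu)/\log^2n)$ in the worst case, unless the preprocessing costs $\Omega(n^2\phi(\lambda,\mu)/\log^2n)$.
\item For clustered \emph{real} matrices with $\lambda,\mu\ge1$, the restriction to one definition can be dropped. If all bilinear updates are allowed, the worst-case plain cost is $\Theta(\ell nk+nk\lambda+n\ell\mu+n^2\min\{\lambda,\mu\})$.
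\end{enumerate}

Thus, in the above range, the deterministic bound of \cite{JKLP} is optimal among schemes up to a factor $O(\log^2n)$ when $B$ is arbitrary ($k=n$). So is the randomized bound when $\lambda=\Theta(\mu)$. For other parameters, the gap can be polynomial. If $\ell=\mu=n^{3/4}$ and $k=\lambda=n^{1/4}$, both bounds are of order $n^{11/4}$, whereas the optimal cost is $\Theta(n^{5/2}/\log n)$.

We know of no earlier unconditional superquadratic bound for a model that permits subtraction and the compression of both factors. Our model is incomparable with those of \cite{DKS}, which do recognize equal values.

\subsection{Techniques}

The main step assigns gates of a circuit for $A$ to the coordinates $s$. No gate is used twice, and the gates in the set $X_s$ assigned to $s$ influence the outputs in linearly independent ways. The matroid union theorem yields either a large assignment or an obstruction, and we turn the obstruction into a small circuit for $A$. Given similar sets $Y_s$ for $B$, a rank argument charges $|X_s||Y_s|$ units of cost to $s$. Counting is then needed only for each factor separately.

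The interplay of rank and paths in linear circuits goes back to Valiant \cite{Val}. Counting real circuits by sign patterns and counting parameters by transcendence degree are standard; see \cite{BCS} for the latter. Our matching upper bound applies the Four Russians idea \cite{ADKF}, in its mailman form \cite{LZ}, to both factors. Logarithmic savings of a similar form for sparse matrices appear in \cite{BVW}.

\subsection{Article organization}

Section 2 defines schemes, and Section 3 proves the product theorem. Section 4 gives the tight bound for the exact product. Section 5 treats approximation and queries, and Section 6 treats real matrices. We end with an open problem and an example that marks the limits of the model.

\section{Preliminaries}

We write $[q]=\{1,\dots,q\}$. Throughout, $A$ is a $p\times q$ matrix and $B$ is a $q\times r$ matrix. The submatrix formed by the columns of $M$ with indices in $K$ is denoted by $M_K$. The pair $(A,B)$ is \emph{$(\ell,\lambda,k,\mu)$-clustered} if $\ell$ Hamming balls of radius $\lambda$ cover the rows of $A$, and $k$ balls of radius $\mu$ cover the columns of $B$. For 0-1 matrices, the centers are 0-1 vectors. The function $\phi$ is nondecreasing in each argument, and $\phi(2x,2y)=2\phi(x,y)$. Hidden constants may depend on the fixed numbers $\delta$ and $\epsilon$, and $n$ is always sufficiently large.

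A \emph{linear circuit} is a finite sequence of nodes with values in $\mathbb R^q$. It starts with the inputs $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_q$, whose values are the zero vector and the unit vectors. Every other node is a \emph{gate} $u=\alpha u'+\beta u''$, where $u',u''$ are earlier nodes and $\alpha,\beta\in\mathbb R$. The \emph{scope} of a node is given by $S(\mathbf e_0)=\emptyset$, $S(\mathbf e_s)=\{s\}$, and $S(u)=S(u')\cup S(u'')$. A circuit \emph{for $A$} has designated output nodes $u_1,\dots,u_p$, not necessarily distinct, whose values are the rows of $A$. The least number of gates in such a circuit is $L(A)$.

A linear combination of $t$ nodes can be built from $\mathbf e_0$ by a chain of $t$ gates. In particular, any vector can be \emph{listed}, i.e., built from the inputs so that its scope is its support.

\begin{definition}
Fix a circuit for $A$ with outputs $u_1,\dots,u_p$ and a circuit for $B^\top$ with outputs $v_1,\dots,v_r$. For nodes $u$ of the first and $v$ of the second, let $[u,v]$ be a formal unknown that stands for the inner product of their values. There are three kinds of \emph{steps}, each with an associated linear form.
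\begin{enumerate}
\item A \emph{row update} at a gate $u=\alpha u'+\beta u''$ has the form $[u,v]-\alpha[u',v]-\beta[u'',v]$ for one node $v$.
\item A \emph{column update} at a gate $v=\alpha v'+\beta v''$ has the form $[u,v]-\alpha[u,v']-\beta[u,v'']$ for one node $u$.
\item A \emph{direct evaluation} has the form $[u,v]$.
\end{enumerate}
An update has cost and plain cost $1$. A direct evaluation has cost $|S(u)\cap S(v)|$ and plain cost $\min\{|S(u)|,|S(v)|\}$. A set of steps \emph{determines} the entry $(i,j)$ if $[u_i,v_j]$ is a linear combination of their forms. A \emph{scheme} for $AB$ consists of the two circuits and a set of steps that determines all entries. Its (plain) cost is the sum over its steps.
\end{definition}

The form of an update has the value zero, and a direct evaluation supplies the value of its form. Hence a determined entry is one whose value follows from these equations. The cost never exceeds the plain cost.

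The algorithms of \cite{JKLP} give schemes whose plain cost is at most proportional to their running time. For the one-sided algorithm, list the centers, the differences between the rows and their centers, and the columns of $B$. Each row is then one more gate. The scheme evaluates the centers and differences against the columns directly and makes one update per entry, at plain cost $O(\ell qr+pr(\lambda+1))$. For a spanning tree, root the tree and define each row as its parent plus a listed difference. For the two-sided algorithm, use centers and differences in both circuits.\footnote{If the row $a$ and the column $b$ have centers $c$ and $c'$, then $a\cdot b=c\cdot c'+(a-c)\cdot b+c\cdot(b-c')$. The randomized query in \cite{JKLP} is written with $a$ in place of $c$ in the last term. We refer to the corrected version.} Applying any linear circuit for $A$, such as a Four Russians circuit, to each column of $B$ is also a scheme. Thus plain cost $r(L(A)+q)$ is always achievable.

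We use two classical facts.

\medskip\noindent\textbf{Fact 1} (matroid union; see \cite[Chapter 42]{Sch})\textbf{.}
\emph{Consider finitely many matroids on a finite set $G$, with rank functions $\mathrm{rk}_s$. The maximum of $\sum_s|X_s|$ over pairwise disjoint sets $X_s$, each independent in the corresponding matroid, is $\min_{T\subseteq G}\,(|T|+\sum_s \mathrm{rk}_s(G\setminus T))$.}

\medskip\noindent\textbf{Fact 2} (Warren \cite{War})\textbf{.}
\emph{If $N\ge \nu$, then $N$ real polynomials of degree at most $d\ge1$ in $\nu$ variables attain at most $(4edN/\nu)^\nu$ sign vectors in $\{-1,1\}^N$.}

\section{A product theorem for multiplication schemes}

In this section, $A$ and $B$ are arbitrary real matrices. View a gate $u=\alpha u'+\beta u''$ as having edges of weights $\alpha$ and $\beta$ to $u'$ and $u''$. Let $\pi(u,w)$ be the sum, over all paths from $u$ to $w$, of the products of the edge weights, with $\pi(u,u)=1$. For every gate $u=\alpha u'+\beta u''$ and every node $w$,
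\begin{equation}\label{eq:pi}
\pi(u,w)-\alpha\pi(u',w)-\beta\pi(u'',w)=0\quad\text{unless } u=w.
\end{equation}
Moreover, for all nodes $u,w$,
\begin{equation}\label{eq:scope}
\pi(u,w)\ne0\ \Longrightarrow\ S(w)\subseteq S(u).
\end{equation}
The \emph{influence} of $w$ is the vector $I(w)=(\pi(u_i,w))_{i\in[p]}$. In particular, $I(\mathbf e_s)$ is the $s$-th column $A_{*s}$ of $A$. A set of gates is \emph{$s$-independent} if all of them have $s$ in their scopes and their influences are linearly independent.

\begin{lemma}\label{lem:assign}
Fix a circuit for $A$, a set $J\subseteq[q]$, and a positive integer $a$. There are a set $K\subseteq J$ and pairwise disjoint sets $X_s$, $s\in J$, such that $X_s$ is $s$-independent, $|X_s|\le a$, and
\[
\sum_{s\in J}|X_s|\ \ge\ L(A_K)+a\,|J\setminus K|.
\]
If $a>p$, one can take $K=J$.
\end{lemma}
\begin{proof}
For each $s\in J$, the $s$-independent sets of size at most $a$ form a matroid on the gates. Take sets $X_s$ and $T$ that attain the maximum and the minimum in Fact~1. Let $N_s$ consist of the gates outside $T$ with $s$ in their scopes, and let $d_s$ be the dimension of the span of their influences. Put $K=\{s\in J: d_s<a\}$. Then
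\[
\sum_{s\in J}|X_s|=|T|+\sum_{s\in K}d_s+a\,|J\setminus K|,
\]
and $K=J$ if $a>p$. It remains to construct a circuit for $A_K$ with at most $|T|+\sum_{s\in K}d_s$ gates.

For a node $w\notin T$, define $I_T(w)$ like $I(w)$, but count only the paths on which all nodes before $w$ belong to $T$. Split each path from an output to $w$ at its first node outside $T$. By \eqref{eq:scope}, for $w\in N_s\cup\{\mathbf e_s\}$ this gives
\begin{equation}\label{eq:split}
I(w)=I_T(w)+\sum_{u\in N_s,\ u\text{ later than }w}\pi(u,w)\,I_T(u).
\end{equation}
For $w\in N_s$, these equations form a triangular system with ones on the diagonal. Hence the vectors $I_T(u)$, $u\in N_s$, also span a space of dimension $d_s$. Choose a basis among them and apply \eqref{eq:split} to $w=\mathbf e_s$. We obtain
\begin{equation}\label{eq:col}
A_{*s}=I_T(\mathbf e_s)+\sum_{u\in N_s}c_{us}I_T(u),
\end{equation}
where at most $d_s$ of the numbers $c_{us}$ are nonzero. Put $c_{us}=0$ for $u\notin N_s$.

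Now modify the circuit. Keep the gates in $T$ and the inputs $\mathbf e_s$ with $s\in K$, and replace the other inputs by $\mathbf e_0$. Replace each gate $u\notin T$ by the listed vector $\sum_{s\in K}c_{us}\mathbf e_s$, which is just $\mathbf e_0$ if all its coefficients vanish. The listed vectors take at most $\sum_{s\in K}d_s$ gates in total. The $i$-th output of the new circuit is the sum, over the old nodes $w\notin T$, of $I_T(w)_i$ times the value replacing $w$. By \eqref{eq:col}, it is the $i$-th row of $A_K$. \qed
\end{proof}

\begin{lemma}\label{lem:charge}
In a scheme for $AB$, let $X$ be an $s$-independent set in the first circuit and $Y$ a $t$-independent set in the second. Then at least $|X||Y|$ steps are row updates at gates of $X$, column updates at gates of $Y$, or direct evaluations $[u,v]$ with $s\in S(u)$ and $t\in S(v)$.
\end{lemma}
\begin{proof}
Put $f(u)=(\pi(u,w))_{w\in X}$ and $f'(v)=(\pi(v,w))_{w\in Y}$. Define a linear map $\Phi$ on forms by $\Phi([u,v])=f(u)\otimes f'(v)$. The matrix with rows $f(u_1),\dots,f(u_p)$ has the independent columns $I(w)$, $w\in X$, so these rows span $\mathbb R^X$. Likewise, the vectors $f'(v_j)$ span $\mathbb R^Y$. Thus the images of the unknowns $[u_i,v_j]$ span a space of dimension $|X||Y|$. Since all entries are determined, at least $|X||Y|$ steps have nonzero images.

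By \eqref{eq:pi}, a row update at a gate outside $X$ has image zero, and so has a column update at a gate outside $Y$. By \eqref{eq:scope}, $f(u)=0$ if $s\notin S(u)$, and $f'(v)=0$ if $t\notin S(v)$. \qed
\end{proof}

The two lemmata combine to give the product theorem.

\begin{theorem}\label{thm:product}
Let $A$ and $B$ be real matrices of sizes $p\times q$ and $q\times r$.
\begin{enumerate}
\item Every scheme for $AB$ has plain cost at least $L(A)L(B^\top)/q$.
\item Let $J\subseteq[q]$, and let $a,b$ be positive integers. Suppose that $L(A_K)\ge a|J|$ and $L((B^\top)_K)\ge b|J|$ for all $K\subseteq J$ with $|K|\ge|J|/4$. Then every scheme for $AB$ has cost at least $ab|J|/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Lemma~\ref{lem:assign} to both circuits with $J=[q]$ and a size limit exceeding $p$ and $r$. This gives sets $X_s$ and $Y_t$ with $\sum_s|X_s|\ge L(A)$ and $\sum_t|Y_t|\ge L(B^\top)$. Sum the bound of Lemma~\ref{lem:charge} over all pairs $(s,t)$. By disjointness, an update is counted at most $q$ times. A direct evaluation $[u,v]$ is counted at most $|S(u)||S(v)|$ times, which is at most $q$ times its plain cost. The claim follows.

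For the second part, apply Lemma~\ref{lem:assign} to $J$ with the limits $a$ and $b$. If $|K|\ge|J|/4$, then $L(A_K)\ge a|J|$. Otherwise, $a|J\setminus K|\ge 3a|J|/4$. In both cases $\sum_s|X_s|\ge3a|J|/4$, and similarly $\sum_s|Y_s|\ge3b|J|/4$. Sum the bound of Lemma~\ref{lem:charge} over the pairs $(s,s)$, $s\in J$. Now an update is counted at most once, and a direct evaluation $[u,v]$ at most $|S(u)\cap S(v)|$ times. Since $(a-|X_s|)(b-|Y_s|)\ge0$, the cost is at least
\[
\sum_{s\in J}|X_s||Y_s|\ \ge\ \sum_{s\in J}\bigl(b|X_s|+a|Y_s|-ab\bigr)\ \ge\ ab|J|/2.
\]
\qed
\end{proof}

\section{The exact product of clustered 0-1 matrices}

We first need sparse matrices for which every large set of columns requires a large circuit. For use in Section~5, we make this property stable under perturbations.

\begin{lemma}\label{lem:hard}
Fix $\delta>0$ and $0<\gamma<1/4$, and put $c=\gamma^4/200$. Let $P,m\le n$ be positive integers, and let $\rho\le1/2$ satisfy $\rho P,\rho m\ge n^\delta$. There is a $P\times m$ 0-1 matrix $M$ with at most $\rho m$ ones per row and the following property. If $|K|\ge\gamma m$, and each column of a real matrix $\widetilde M$ is within $L_1$ distance $(1-3\gamma)\rho P$ of the corresponding column of $M_K$, then
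\[
L(\widetilde M)\ge cH/\ln n,\qquad\text{where } H=Pm\rho\ln(1/\rho).
\]
\end{lemma}
\begin{proof}
Put $z=\lfloor cH/\ln n\rfloor$. Since $Pn^\delta\ln2\le H\le Pm$, we have $P+1\le z$ and $2z+1\le Pm$. The \emph{$\theta$-rounding} of a real matrix replaces the entries above $\theta$ by $1$ and the others by $0$. Let $\mathcal Z$ consist of the $\theta$-roundings of all $P\times m$ matrices $W$ with $L(W)\le z$, for all $\theta\in(0,1)$ different from the entries of $W$.

We may assume that the circuit for $W$ has exactly $z$ gates. Its edges and outputs can be chosen in at most $(z+m+1)^{2z+P}\le n^{3(2z+P)}$ ways. For each choice, the $Pm$ numbers $W_{is}-\theta$ are polynomials of degree at most $z$ in $\theta$ and the $2z$ edge weights. By Fact~2, they attain at most $(2ePm)^{2z+1}\le n^{3(2z+1)}$ sign vectors. Hence
\[
|\mathcal Z|\le n^{15z}\le e^{15cH}.
\]

Let the entries of $M$ be independent, each equal to $1$ with probability $\rho_0=(1-\gamma)\rho$. By Chernoff bounds, with probability $1-o(1)$ all rows have at most $\rho m$ ones and all columns have at least $(1-2\gamma)\rho P$ ones. For a 0-1 matrix $Z$, define
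\[
\mathrm{gain}(Z)=\sum_{(i,s):\,Z_{is}=1}(2M_{is}-1),
\]
and put $h=\gamma^2\rho Pm$. We claim that $\Pr[\mathrm{gain}(Z)\ge h]\le e^{-\gamma^4H/7}$ for each fixed $Z$.

If $\rho\le1/3$, let $\kappa=(1-\rho_0)/\rho_0\ge\rho^{-1/2}$. The expectation of $\kappa^{\mathrm{gain}(Z)}$ is $1$, so the probability is at most $\kappa^{-h}\le e^{-\gamma^2H/2}$. If $\rho>1/3$, note that the gain is a sum of at most $Pm$ independent signs with nonpositive means. Hoeffding's inequality gives the bound $e^{-h^2/(2Pm)}=e^{-\gamma^4\rho^2Pm/2}$. This suffices because $\rho/2>1/6>\ln(1/\rho)/7$.

As $15c<\gamma^4/7$, a union bound shows that we can fix $M$ with the above row and column counts such that $\mathrm{gain}(Z)<h$ for all $Z\in\mathcal Z$.

Suppose that $\widetilde M$ is as in the statement and $L(\widetilde M)\le z$. Extend it by zero columns to a $P\times m$ matrix $W$. For uniformly random $\theta\in(0,1)$, the rounding of $W_{is}$ differs from $M_{is}$ with probability at most $|W_{is}-M_{is}|$. Therefore some $Z\in\mathcal Z$ vanishes outside $K$ and differs from $M$ in at most $(1-3\gamma)\rho P|K|$ positions of the columns in $K$. Its gain equals the number of ones in $M_K$ minus the number of these positions. Hence $\mathrm{gain}(Z)\ge\gamma\rho P|K|\ge h$, a contradiction. \qed
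\end{proof}

\begin{lemma}\label{lem:core}
Fix $\delta,\epsilon\in(0,1)$. Let $P$, $R$, and $m=2\max\{x,y\}$ be positive integers not exceeding $n$, and let $x,\,y,\,Px/m,\,Ry/m\ge n^\delta$. There are 0-1 matrices $M$ and $M'$ of sizes $P\times m$ and $R\times m$, with at most $x$ and $y$ ones per row, respectively, for which the following holds.

Let $A,B$ be real matrices. Suppose that the rows of the upper left $P\times m$ block of $A$ are within $L_1$ distance $\Delta_A$ of the corresponding rows of $M$. Suppose the same for $B^\top$ and $M'$, with distance $\Delta_B$. If $\Delta_A/x+\Delta_B/y\le1-\epsilon$, then for any circuits for $A$ and $B^\top$, determining all entries in $[P]\times[R]$ costs $\Omega(PR\,\phi(x,y)/\log^2n)$.
\end{lemma}
\begin{proof}
Take $M$ and $M'$ from Lemma~\ref{lem:hard} with $\gamma=\epsilon/8$ and densities $\rho=x/m$ and $\rho'=y/m$. By ignoring the other outputs, we may assume that $p=P$ and $r=R$.

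For $s\in[m]$, let $\eta_s$ be the $L_1$ distance between the $s$-th columns of $A$ and $M$, divided by $\rho P$. Define $\eta'_s$ in the same way for $B^\top$ and $M'$, dividing by $\rho'R$. The average of $\eta_s+\eta'_s$ is at most $\Delta_A/x+\Delta_B/y\le1-\epsilon$. By Markov's inequality, the set
\[
J=\{s\in[m]:\eta_s+\eta'_s\le1-\epsilon/2\}
\]
has at least $\epsilon m/2$ elements.

Every $K\subseteq J$ with $|K|\ge|J|/4$ has at least $\gamma m$ elements, and $1-\epsilon/2\le1-3\gamma$. By Lemma~\ref{lem:hard}, the assumptions of Theorem~\ref{thm:product}(2) hold with
\[
a=\lfloor cP\rho\ln(1/\rho)/\ln n\rfloor,\qquad b=\lfloor cR\rho'\ln(1/\rho')/\ln n\rfloor.
\]
Both numbers tend to infinity with $n$. By symmetry, assume $x\le y$. Then $\rho'=1/2$ and $m\rho\ln(1/\rho)=x\ln(2y/x)\ge\phi(x,y)\ln2$. So the cost is at least $ab|J|/2=\Omega(PR\,\phi(x,y)/\log^2n)$. \qed
\end{proof}

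For the upper bound, we use the following construction. Recall that the Elias code \cite{Eli} is a prefix code that represents a positive integer $d$ by $2\lfloor\log_2d\rfloor+1$ bits.

\bigskip\noindent
\fbox{\parbox{0.96\textwidth}{
\textbf{procedure} $PIECES(M,g)$

\smallskip
\emph{Input:} A matrix $M$ with $q$ columns and entries in $\{-1,0,1\}$, and a positive integer $g$.

\emph{Output:} A linear circuit for $M$.

\smallskip
Split the rows into groups of $g$, padding the last group with zero rows. Put $\tau=2\log_2(2g)$. For each group, do:
\begin{enumerate}
\item In each column of the group, encode every nonzero entry by a sign bit and the Elias code of its distance from the preceding nonzero entry, or from position $0$ if there is none.
\item Split the nonzero entries of each column into consecutive \emph{pieces}, closing a piece as soon as its code has more than $\tau$ bits or the column ends. View a piece as a vector in $\{-1,0,1\}^g$, so that a column is the sum of its pieces.
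\item For each piece $\sigma$ that occurs, list the indicator vector $\chi_\sigma\in\{0,1\}^q$ of the columns in which it occurs.
\item For $i\in[g]$, build the $i$-th row of the group as $\sum_\sigma\sigma_i\chi_\sigma$ by a chain of gates.
\end{enumerate}
}}
\bigskip

\begin{lemma}\label{lem:upper}
Fix $\delta>0$, and put $g=\lceil n^{\delta/10}\rceil$. Let $M$ and $M'$ be matrices over $\{-1,0,1\}$ of sizes $P\times q$ and $R\times q$, with at most $x$ and $y$ nonzero entries per row, where $P,R,x,y\ge n^\delta$. There is a scheme for $MM'^\top$ with the circuits $PIECES(M,g)$ and $PIECES(M',g)$ and of cost $O(PR\,\phi(x,y)/\log^2n)$.
\end{lemma}
\begin{proof}
One entry takes at most $\tau$ bits, so a piece takes at most $2\tau$ bits. A piece is determined by its code and the position from which its first distance is measured. Hence there are at most $D=g\,2^{2\tau+1}=32g^5$ possible pieces.

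Put $\psi(\xi)=\xi\ln(e/\xi)$ and $\psi(0)=0$. By concavity of the logarithm, a column of a group with $w\ge1$ nonzero entries has a code of at most $2w\log_2(2g/w)$ bits. The number of its pieces is therefore at most
\begin{equation}\label{eq:pieces}
1+\frac{w\ln(2g/w)}{\ln(2g)}\ \le\ \frac{2g\,\psi(w/g)}{\ln(2g)}.
\end{equation}
Here we used $w\ln(2g/w)\ge\ln(2g)$, which holds at $w=1$ and $w=g$, and in between by concavity.

Fix one group of each matrix. Evaluate all inner products $[\chi_\sigma,\chi'_{\sigma'}]$ directly, as well as those involving $\mathbf e_0$, which cost nothing. At most $gD^2$ row updates along the chains then give the inner products of the $g$ rows with all $\chi'_{\sigma'}$. Another $g^2D$ column updates give the $g^2$ entries. Over the $O(PR/g^2)$ pairs of groups, the updates cost $O(PRg^9)$. This is within the claimed bound because $\phi(x,y)\ge n^\delta$.

Let $\xi_s$ and $\zeta_s$ be the fractions of nonzero entries in column $s$ of the two groups. Then $\sum_s\xi_s\le x$ and $\sum_s\zeta_s\le y$. Coordinate $s$ contributes one unit to the direct evaluations for each pair of its pieces. By \eqref{eq:pieces}, they cost $O(g^2/\log^2n)\cdot\sum_s\psi(\xi_s)\psi(\zeta_s)$ for this pair of groups. It remains to show that the sum is $O(\phi(x,y))$.

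Assume $x\le y$ and put $\theta=x/y$. For $\zeta\in(0,1]$, the tangent to the concave function $\psi$ at $\theta\zeta$ gives $\psi(\xi)\le\theta\zeta+\xi\ln(1/\theta)+\xi\ln(1/\zeta)$. Also, $\psi(\zeta)\le1$, and $\psi(\zeta)\ln(1/\zeta)=e^{-t}t(1+t)\le2$ for $t=\ln(1/\zeta)$. Hence
\[
\sum_s\psi(\xi_s)\psi(\zeta_s)\le\sum_s\bigl(\theta\zeta_s+\xi_s\ln(1/\theta)+2\xi_s\bigr)\le x\,(3+\ln(y/x))\le3\phi(x,y).
\]
\qed
\end{proof}

For a fixed $\delta\in(0,1)$, call the integer parameters \emph{admissible} if
\[
n^\delta\le\ell\le p\le n,\qquad n^\delta\le k\le r\le n,\qquad n^\delta\le\lambda,\mu\le q/2,\qquad q\le n.
\]
Put
\[
F=\ell qk+pk\,\phi(\lambda,q)+\ell r\,\phi(\mu,q)+pr\,\phi(\lambda,\mu).
\]
A \emph{row type} $(P,x)$ is either $(\ell,q/2)$ or $(p,\lambda)$. A \emph{column type} $(R,y)$ is either $(k,q/2)$ or $(r,\mu)$. The four numbers $PR\,\phi(x,y)$ agree with the four terms of $F$ up to a factor of $2$.

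\begin{theorem}\label{thm:exact}
For admissible parameters, every $(\ell,\lambda,k,\mu)$-clustered pair of 0-1 matrices has a scheme of cost $O(F/\log^2n)$. For some such pair, every scheme has cost $\Omega(F/\log^2n)$.
\end{theorem}
\begin{proof}
For the upper bound, form the matrix of the $\ell$ row centers and the matrix of the $p$ differences between the rows and their centers. Apply $PIECES$ to both, using common inputs, and build each row of $A$ by one further gate. Do the same for $B^\top$. The centers have at most $q$ nonzero entries, and the differences have at most $\lambda$ or $\mu$. Each of the four circuits depends only on its own matrix, so Lemma~\ref{lem:upper} applies to all four pairs at once, at total cost $O(F/\log^2n)$. Two column updates and one row update then give each entry, and $3pr=O(F/\log^2n)$.

For the lower bound, choose types that maximize $PR\,\phi(x,y)$, and put $m=2\max\{x,y\}\le q$. We check that $Px/m\ge n^{\delta/2}$. If $x\ge y$, then $Px/m=P/2$. If $x<y$, maximality gives
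\[
Px(1+\ln n)\ge P\phi(x,y)\ge\ell\,\phi(q/2,y)\ge\ell m/2,
\]
which also suffices. By symmetry, $Ry/m\ge n^{\delta/2}$.

Take $M$ and $M'$ from Lemma~\ref{lem:core} with $\delta/2$ in place of $\delta$ and $\epsilon=1/2$. Extend $M$ to a $p\times q$ matrix $A$ by appending zero columns and repeating the last row. For the type $(\ell,q/2)$, the matrix $A$ has at most $\ell$ distinct rows. For the type $(p,\lambda)$, all its rows are within distance $\lambda$ of the zero vector. Obtain $B^\top$ from $M'$ in the same way. The pair $(A,B)$ is clustered, and Lemma~\ref{lem:core} applies with $\Delta_A=\Delta_B=0$. \qed
\end{proof}

For $k=r$, the matrix $B$ is unrestricted, and for $\ell=p$, so is $A$.

\begin{corollary}
Let $n^\delta\le\ell\le n$ and $n^\delta\le\lambda\le n/2$. Consider $n\times n$ 0-1 matrices $A$ and $B$, where the rows of $A$ form $\ell$ clusters of radius $\lambda$. The worst-case cost of an optimal scheme is
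\[
\Theta\bigl(n^2(\ell+\lambda\log(n/\lambda))/\log^2n\bigr).
\]
For arbitrary $n\times n$ 0-1 matrices, it is $\Theta(n^3/\log^2n)$.
\end{corollary}

\section{Approximate products and single-entry queries}

In this section, $p=q=r=n$ and the parameters are admissible. Every choice of types then satisfies $Px/m,\,Ry/m\ge n^\delta/2$, because $Px\in\{\ell n/2,\,n\lambda\}$, $Ry\in\{kn/2,\,n\mu\}$, and $m\le n$. Hence the padded pair in the proof of Theorem~\ref{thm:exact} can be constructed for all four choices and for any fixed $\epsilon$.

The approximation algorithms of \cite{JKLP} replace rows and columns by nearby vectors and multiply the resulting matrices. Call a pair of real matrices $(\widetilde A,\widetilde B)$ a \emph{$(\Delta_A,\Delta_B)$-substitute} for $(A,B)$ if corresponding rows of $\widetilde A$ and $A$ are within $L_1$ distance $\Delta_A$, and corresponding columns of $\widetilde B$ and $B$ are within $L_1$ distance $\Delta_B$.

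\begin{theorem}\label{thm:approx}
Fix $\epsilon\in(0,1)$. Let $p=q=r=n$, let the parameters be admissible, and let the types $(P,x)$ and $(R,y)$ satisfy $\Delta_A/x+\Delta_B/y\le1-\epsilon$. For some $(\ell,\lambda,k,\mu)$-clustered pair of 0-1 matrices, every scheme for every $(\Delta_A,\Delta_B)$-substitute has cost $\Omega(PR\,\phi(x,y)/\log^2n)$. In particular, if $\Delta_A/\lambda+\Delta_B/\mu\le1-\epsilon$, the worst-case cost remains $\Theta(F/\log^2n)$.
\end{theorem}
\begin{proof}
Every substitute for the padded pair satisfies the assumptions of Lemma~\ref{lem:core}, which gives the first claim. Since $\lambda,\mu\le n/2$, the last condition implies the required inequality for all four choices of types. The upper bound is that of Theorem~\ref{thm:exact}. \qed
\end{proof}

The threshold is sharp. At $\Delta_A=\lambda$ and $\Delta_B=0$, the rows can be replaced by their centers, and cost $n^2\ell$ suffices. This is polynomially smaller than $F$ when $\ell$ is polynomially smaller than $\min\{\lambda,\mu\}$.

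The theorem also applies at the distances used in \cite{JKLP}. Take the types $(\ell,n/2)$ and $(k,n/2)$. For $\Delta_A=2\lambda$, $\Delta_B=0$, $\lambda\le n/5$, and $k=n$, it gives $\Omega(n^2\ell/\log^2n)$. For $\Delta_A=5\lambda/2$, $\Delta_B=5\mu/2$, and $\lambda+\mu\le n/6$, it gives $\Omega(\ell nk/\log^2n)$. Up to $O(\log^2 n)$, these match the terms $n^2\ell$ and $\ell nk$ in the deterministic and randomized approximation algorithms. The bounds concern substitutes, and say nothing about other kinds of approximation, such as sampling coordinates.

A \emph{query scheme} consists of circuits for $A$ and $B^\top$ and a set of preprocessing steps. It has query cost $t$ if each entry is determined by the preprocessing together with further steps of cost at most $t$. The query structures of \cite{JKLP} have this form.

\begin{theorem}\label{thm:query}
Let $p=q=r=n$, and let the parameters be admissible. For each choice of types $(P,x)$ and $(R,y)$, there is an $(\ell,\lambda,k,\mu)$-clustered pair of 0-1 matrices for which every query scheme has preprocessing cost $\Omega(PR\,\phi(x,y)/\log^2n)$ or query cost $\Omega(\phi(x,y)/\log^2n)$.
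\end{theorem}
\begin{proof}
Take the padded pair. If the preprocessing costs $\Pi$, then querying the entries in $[P]\times[R]$ determines all of them at cost at most $\Pi+PRt$. Apply Lemma~\ref{lem:core}. \qed
\end{proof}

For example, let $B$ be arbitrary. In the worst case, query cost $o(\lambda/\log^2n)$ requires preprocessing of cost $\Omega(n^2\lambda/\log^2n)$. Preprocessing of cost $o(n^2\ell/\log^2n)$ forces query cost $\Omega(n/\log^2n)$.

\section{Unrestricted updates for real matrices}

The clustering method also works for real entries, with the Hamming distance counting the coordinates that differ. In this setting, we can dispense with the circuits.

An \emph{unrestricted scheme} has an unknown $[u,v]$ for every pair of \emph{vectors} $u,v\in\mathbb R^q$ and makes finitely many steps. Any form $[\alpha u'+\beta u'',v]-\alpha[u',v]-\beta[u'',v]$ is a row update, and column updates are symmetric. The scope of a vector is its support. The rest of the definition is unchanged. Thus a row may be decomposed differently for different columns, and equal vectors are always recognized.

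\begin{theorem}\label{thm:real}
Let $\ell\le p$, $k\le r$, and $\lambda,\mu\le q$ be positive integers. For $(\ell,\lambda,k,\mu)$-clustered pairs of real matrices, the worst-case plain cost of an optimal unrestricted scheme is
\[
\Theta(\ell qk+pk\lambda+\ell r\mu+pr\min\{\lambda,\mu\}).
\]
\end{theorem}
\begin{proof}
For the upper bound, evaluate all centers and differences of $A$ against all those of $B$ directly, and make three updates per entry.

Each of the four terms has the form $PmR$, where $(P,x)\in\{(\ell,q),(p,\lambda)\}$, $(R,y)\in\{(k,q),(r,\mu)\}$, and $m=\min\{x,y\}$. Take matrices of sizes $P\times m$ and $R\times m$ whose entries are algebraically independent over $\mathbb Q$. Pad them to $A$ and $B^\top$ as in Theorem~\ref{thm:exact}. The pair is clustered. We show that it requires plain cost at least $PmR/2$.

For $i\in[P]$ and $s\in[m]$, the partial derivative with respect to $A_{is}$ extends to a derivation $\partial_{is}$ of $\mathbb R$, i.e., to an additive map satisfying the product rule \cite[Chapter VIII, \S5]{Lang}. For $\alpha\in\mathbb R$, let $\partial\alpha$ be the column vector $(\partial_{is}\alpha)_{i,s}\in\mathbb R^{Pm}$. For $u\in\mathbb R^q$, let $\hat u$ be the row vector of its first $m$ coordinates, and let $\partial u$ be the $Pm\times m$ matrix obtained by applying $\partial$ to each of them. Define the $Rm\times m$ matrix $\partial'v$ in the same way, using the entries of $B$. Map $[u,v]$ to the Kronecker product $\partial u\otimes\partial'v$, and extend this map linearly to forms.

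By the product rule, a row update is mapped to
\[
\bigl((\partial\alpha)\hat u'+(\partial\beta)\hat u''\bigr)\otimes\partial'v,
\]
which has rank at most $2m$. The same bound holds for column updates. The rank of $\partial u$ is at most $\min\{m,|S(u)|\}$, and similarly for $\partial'v$. So the image of a direct evaluation has rank at most $m$ times its plain cost. Hence the columns of the images of all steps span a space $V$ whose dimension is at most $2m$ times the plain cost of the scheme.

For $i\in[P]$ and $j\in[R]$, the columns of the image of $[A_{i*},B_{*j}]$ are the unit vectors with indices $((i,s),(j,t))$, $s,t\in[m]$. They belong to $V$ because the entry is determined. Thus $\dim V\ge PRm^2$, as required. \qed
\end{proof}

\section{Potential extensions}

We do not know whether Theorem~\ref{thm:real} holds for 0-1 matrices, up to polylogarithmic factors. Its proof needs algebraically independent entries, while Lemma~\ref{lem:charge} needs every gate to have a single definition. It would also be of interest to find the exact logarithmic factors when some parameters are subpolynomial. Our hard 0-1 matrices are random, and explicit ones obtained through Theorem~\ref{thm:product} would require explicit lower bounds for linear circuits.

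Theorem~\ref{thm:exact} charges a direct evaluation only for common coordinates, and Theorem~\ref{thm:real} allows a vector to have many definitions. One might try to allow both at once. The following example shows that Theorem~\ref{thm:exact} then becomes false.

\medskip\noindent\emph{Example.}
Let $A$ and $B$ be any $n\times n$ 0-1 matrices. For a row $a$ and a column $b$, let $d$ be their coordinatewise product, and let $\mathbf 1$ be the all-ones vector. Two updates give
\[
[a,b]=[d,\mathbf 1]-[d,\mathbf 1-b]+[a-d,b].
\]
In each of the last two terms the supports are disjoint, so the direct evaluation has cost zero. The $n^2$ vectors $d$ are the rows of the matrix of the linear map $w\mapsto A\,\mathrm{diag}(w)B$. Fast matrix multiplication gives a linear circuit with $O(n^{\omega+\epsilon})$ gates for this map. After evaluating the inputs against $\mathbf 1$, one update per gate determines all $[d,\mathbf 1]$. Hence $AB$ has an unrestricted scheme of cost $O(n^{\omega+\epsilon})$, for any fixed $\epsilon>0$.

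\end{document}
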